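\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\set{\{}{\}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\DeclareMathOperator{\ccap}{\mathsf{cap}}
\DeclareMathOperator{\ao}{ao}
\DeclareMathOperator{\pw}{pw}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{On the Number of States of Encoders for Sequences of Coloring Channels}
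\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence of coloring channels shows the receiver several subsequences of the transmitted word, each formed by the letters of a fixed subset of the alphabet. The capacity of every such sequence is now known. We ask how simple a zero-error code of nearly this rate can be, as measured by the number of states of a lossless graph that generates it one letter at a time. Our bounds are for the worst sequence of channels over an alphabet of size $q$, with $q$ large. Attaining the capacity takes $2^{\Theta(q)}$ states. Coming within $\delta$ nats per letter of it takes
\[
q^{\Theta(\delta^{-1/2}+\log^* q)}
\]
states, uniformly for $(\ln q)^{-1/30}\leq\delta\leq 1$, where $\log^*$ is the iterated logarithm. We also show that polynomially many states do not guarantee any bounded gap to capacity. The lower bounds make no assumption on the choice of codewords, and the upper bounds come from an explicit construction.
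\end{abstract}

\begin{IEEEkeywords}
Coloring channel, capacity, finite-state encoder, trace monoid, lower bounds
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{oloring} channels were proposed in~\cite{BWY} as a model for the protein-reading method of~\cite{Oha}, in which only the amino acids that carry a dye are seen. Each channel keeps the letters of some subset of the alphabet and deletes the rest, and the same word is sent through several channels. For instance, the channels $\set{\text{f},\text{o},\text{m}}$ and $\set{\text{f},\text{r},\text{m}}$ turn ``form'' into ``fom'' and ``frm''. They do the same to ``from'', so a code for these channels may contain at most one of the two words.

Yu and Schwartz~\cite{YS} proved that the capacity depends only on the \emph{pairs graph}, which joins two letters when they share a channel, and computed it for several families. Two later papers~\cite{BCWY,YGS} identified the outputs with the elements of a trace monoid~\cite{CF}. This expresses every capacity through a root of the independence polynomial of the pairs graph, and settles the case of cycles, which was open in~\cite{YS}. They also study the best choice of channels, and~\cite{BCWY} shows that computing the capacity to exponential precision is \#P-hard.

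The other two questions of~\cite{YS} ask for a simple description of codes that achieve the capacity, and for efficient ways to encode and decode them. The usual description of a constrained code is a labeled graph~\cite{LM}. The logarithm of its number of states is the memory needed to generate a codeword letter by letter. For coloring channels, the lexicographic normal forms of Anisimov and Knuth~\cite{AK} give a capacity-achieving graph with at most $2^q$ states. We determine how far this can be improved.

Lower bounds on the number of states are known when the language is prescribed, for example for a given constraint~\cite{MR}, for the lexicographic normal forms of braids~\cite{GG}, and for unambiguous automata~\cite{GKY}. They do not apply here, because the designer is free to choose which word represents each output, and also which outputs to give up. We are not aware of an earlier superpolynomial lower bound that allows for this freedom.

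Let $N(q,\delta)$ be the least number of states that suffices, for every sequence of coloring channels over $q$ letters, to come within $\delta$ nats per letter of the capacity. Our first result is that $N(q,0)=2^{\Theta(q)}$ (Theorem~\ref{th:exact}). Thus, in the worst case, the classical normal forms are optimal up to the constant in the exponent.

Our second result is a construction, valid for all channels and all $0<\delta\leq1$, which shows that $N(q,\delta)\leq q^{\log^*q+O(\delta^{-1/2})}$ (Theorem~\ref{th:upper}). The encoder walks on a truncation of the self-avoiding-walk tree of Scott and Sokal~\cite{SS} and Weitz~\cite{Wei}. The closest earlier work is that of Harvey, Srivastava and Vondr\'ak~\cite{HSV}. They truncate the same tree at depth $O(\delta^{-1/2}\log(q/\delta))$ to approximate the independence polynomial at relative distance $\delta$ from its first root, and show that the factor $\delta^{-1/2}$ is optimal for that method.

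Our main result is that both terms in the exponent are necessary, for arbitrary encoders, when $q$ is large and $(\ln q)^{-1/30}\leq\delta\leq1$ (Theorems~\ref{th:sqrt} and~\ref{th:star}, and Corollary~\ref{cor:main}). The hard pairs graphs are random. We show that an encoder with $q^w$ states can take into account the adjacencies between its letters only along a graph of pathwidth $O(w)$. It must therefore remain decodable when the density of all other adjacencies is changed, and this limits its rate. The proof borrows the notion of blockwise density from~\cite{GLMWZ}, and applies it at all cuts of a word simultaneously.

Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:exact} treats encoders that attain the capacity, and Section~\ref{sec:gap} treats those that approach it. Section~\ref{sec:conc} gives a summary and some open problems.

\section{Preliminaries}
\label{sec:prelim}

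We write $[i,j]\eqdef\set{i,\dots,j}$, $[n]\eqdef[1,n]$, and $\Sigma=[q]$ with $q\geq2$. The number of times $\ln$ must be applied to $q$ to obtain a value at most $1$ is denoted by $\log^*q$.

For $I\subseteq\Sigma$ and a word $\bx$ over $\Sigma$, let $\bx_I$ be the subsequence formed by the letters in $I$. A sequence of coloring channels $\cI=(I_1,\dots,I_t)$ has output $\bx_\cI\eqdef(\bx_{I_1},\dots,\bx_{I_t})$. We assume throughout that every letter belongs to some channel. As in~\cite{YS}, let
\[
\cA_\cI(n)\eqdef\set{\bx_\cI:\bx\in\Sigma^n},\qquad \ccap(\cI)\eqdef\limsup_{n\to\infty}\frac1n\log_q\abs{\cA_\cI(n)}.
\]
We set $\lambda\eqdef q^{\ccap(\cI)}\leq q$. Since $\abs{\cA_\cI(n)}$ is submultiplicative, $\abs{\cA_\cI(n)}\geq\lambda^n$ for all $n$.

The pairs graph is denoted by $G$. Every graph on $\Sigma$ is a pairs graph: take its edges and its isolated vertices as channels. By the projection lemma~\cite[Prop.~1.1]{CP}, $\bx_\cI=\by_\cI$ if and only if $\by$ is obtained from $\bx$ by repeatedly swapping consecutive letters that are not adjacent in $G$. The class of $\bx$ is its \emph{trace}, $[\bx]$, and traces are multiplied by concatenation. A trace may be viewed as the partial order on positions generated by $i\prec k$ whenever $i<k$ and $x_i,x_k$ are equal or adjacent. Its words are then the linear extensions. In particular, the number of traces that consist of one copy of each letter of $S\subseteq\Sigma$ is $\ao(G[S])$, where $\ao$ counts acyclic orientations.

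\begin{definition}
An \emph{encoder} for $\cI$ is a finite strongly connected directed multigraph, whose vertices are called \emph{states}, with a non-empty set of edges, called \emph{transitions}, each labeled by a letter. It is required to be \emph{lossless}: distinct walks with the same first state and the same last state generate words with distinct outputs. If $\rho$ is the spectral radius of its adjacency matrix, then its \emph{rate} is $\log_q\rho$ and its \emph{gap} is $\ln(\lambda/\rho)$. We let $N(q,\delta)$ be the least $s$ such that every $\cI$ over $[q]$ has an encoder with at most $s$ states and gap at most $\delta$.
\end{definition}

The walks of length $n$ between two fixed states generate a code whose words have distinct outputs, so $\rho\leq\lambda$. Losslessness is necessary for unique decoding, and we place no restriction on the decoder. Strong connectivity costs nothing, since the spectral radius is attained on a component. A device that emits several letters at once takes the above form after its transitions are subdivided. The map from messages to walks is not counted.

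We use three further standard notions. A \emph{path decomposition} of a graph is a sequence of vertex sets, called bags, such that each vertex occupies a non-empty interval of bags and each edge lies in a bag. The \emph{pathwidth}, $\pw$, is the least $W$ for which bags of size at most $W+1$ suffice. A graph $F$ with $n$ vertices has $\abs{F}\leq n\pw(F)$ edges.

Entropy, $H$, is measured in nats. For a random variable $Y$ on a finite set and a positive function $g$, Jensen's inequality gives
\begin{equation}
\label{eq:gibbs}
H(Y)+\E\ln g(Y)\leq\ln\sum_y g(y).
\end{equation}

Finally, every strongly connected directed multigraph carries a stationary Markov walk with entropy $\ln\rho$ per transition~\cite[Sec.~13.3]{LM}, which we call the \emph{maxentropic walk}.

\section{Attaining the Capacity}
\label{sec:exact}

We first describe the encoders that give all of our upper bounds. We then show that an exponential number of states cannot be avoided when the gap is zero.

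\subsection{Tree encoders}

A \emph{node} is a pair $v=(U,a)$ with $a\in U\subseteq\Sigma$, and $a$ is its letter. If $b_1<\dots<b_d$ are the neighbors of $a$ in $U$, the \emph{children} of $v$ are, in order,
\[
v_i\eqdef(U\setminus\set{a,b_{i+1},\dots,b_d},\,b_i),\qquad i\in[d].
\]
Repeating this produces the ordered tree of~\cite{SS,Wei}, rooted at $v$. Let $\cP_v$ be the set of traces over $U$ that contain $a$ once, as their only minimal element. These are pyramids in the sense of~\cite{Vie}, and the next lemma is the standard way of factoring them. A star denotes the set of all finite products.

\begin{lemma}
\label{lem:factor}
We have $\cP_v=a\,\cP_{v_1}^*\cdots\cP_{v_d}^*$, and the set of all traces is $\cP^*_{([1],1)}\cdots\cP^*_{([q],q)}$. In both cases the factorization of each trace is unique.
\end{lemma}
\begin{IEEEproof}
For $B\subseteq U$, let $\cM(U,B)$ be the set of traces over $U$ all of whose minimal elements have letters in $B$. For $b\in B$ we claim that
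\[
\cM(U,B)=\cM(U\setminus\set b,B\setminus\set b)\,\cP_{(U,b)}^*,
\]
with unique factorization. In a product $\tau_0\tau_1\cdots\tau_k$ from the right-hand side, $\tau_i\cdots\tau_k$ consists of the $i$th occurrence of $b$ and everything above it. Hence the factors are determined, and the product lies in $\cM(U,B)$. Conversely, this rule factors any trace of $\cM(U,B)$ as required. Now apply the claim repeatedly, always removing the largest letter of $B$, to $\cP_v=a\,\cM(U\setminus\set a,\set{b_1,\dots,b_d})$ and to $\cM(\Sigma,\Sigma)$.
\end{IEEEproof}

Define subsets of $\cP_v$ by $\cP_v^{(0)}\eqdef\set a$ and $\cP_v^{(k+1)}\eqdef a\,(\cP_{v_1}^{(k)})^*\cdots(\cP_{v_d}^{(k)})^*$. Their generating functions by length satisfy, for $z>0$,
\begin{equation}
\label{eq:rec}
r_v^{(0)}(z)=z,\qquad r_v^{(k+1)}(z)=z\prod_{i\in[d]}\bigl(1-r_{v_i}^{(k)}(z)\bigr)^{-1},
\end{equation}
where $(1-r)^{-1}$ means $\infty$ if $r\geq1$. The generating function of $\cP_v$ is $r_v\eqdef r_v^{(q)}$, and it satisfies the same recursion without superscripts. Since $\sum_n\abs{\cA_\cI(n)}\lambda^{-n}$ diverges, Lemma~\ref{lem:factor} gives
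\begin{equation}
\label{eq:crit}
r_v(1/\lambda)\geq1\quad\text{for some node $v$.}
\end{equation}

\begin{lemma}
\label{lem:encoder}
If $r_v^{(k)}(z)\geq1$, then there is an encoder with $\rho\geq1/z$ and at most $\min\set{q^k,2^{q-1}}$ states.
\end{lemma}
\begin{IEEEproof}
The states are the vertices of depth at most $k$ in the tree rooted at $v=(U,a)$. There are at most $\sum_{i\leq k}(q-1)^i\leq q^k$ of them. The children of a node have sets of distinct sizes, so by induction the whole tree has at most $2^{\abs U-1}$ vertices.

From a state $u$ we allow one transition to each child of $u$, to $u$ itself and each of its ancestors, and to each later sibling of $u$ or of an ancestor. A transition is labeled by the letter of its target. These are exactly the ways in which one letter may follow another when a word is produced from the nested expression $(\cP_v^{(k)})^*$. Hence the closed walks at the root correspond bijectively to the complete factorizations of the elements of $(\cP_v^{(k)})^*$. A walk that generates $\by$ corresponds to a factorization of the word $\bx$ with $a\by=\bx a$.

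By Lemma~\ref{lem:factor}, distinct closed walks at the root have distinct $[\bx]$, and so distinct $[\by]$. The graph is strongly connected, so two walks with common endpoints can be extended in the same way to closed walks at the root. Thus it is lossless. The generating function of the closed walks at the root is $\sum_j r_v^{(k)}(z)^j=\infty$, and therefore $\rho\geq1/z$.
\end{IEEEproof}

\begin{example}
Let $\cI=(\set{1,2},\set{2,3})$ and $v=([3],2)$, so that $\cP_v=2\,1^*3^*$. The encoder has three states and generates the words in which $3$ is never immediately followed by $1$. Its rate is $\log_3\frac{3+\sqrt5}{2}\approx0.87604$, which is the capacity~\cite[Table~I]{YS}.
\end{example}

\subsection{An exponential lower bound}

An encoder with gap zero need not produce every output. However, when some letter is adjacent to all others, we can extract an exact identity from it. The proof is the maximal-row argument from the theory of codes~\cite{BPR}. Let $A_a$ be the adjacency matrix of the transitions labeled $a$, and let $A_{\bx}\eqdef A_{x_1}\cdots A_{x_n}$.

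\begin{lemma}
\label{lem:row}
Suppose that a letter $\#$ is adjacent to all other letters, and that an encoder has gap zero. Then there are a non-negative row vector $f$ and a non-negative column vector $g$ such that $\sum_{\bx\in\tau}fA_{\bx}g=1$ for every trace $\tau$ that does not contain $\#$.
\end{lemma}
\begin{IEEEproof}
Below, $\tau$ ranges over the traces without $\#$. Let $B_\tau\eqdef\sum_{\bx\in\tau}A_{\bx}A_\#$ and $Q(\tau)\eqdef\lambda^{-\abs\tau-1}$. The products $\tau_1\#\cdots\tau_k\#$ are distinct traces, so $\sum_\tau z^{\abs\tau+1}<1$ for all $z<1/\lambda$. Hence $\sum_\tau Q(\tau)\leq1$.

Let $A'\eqdef\sum_{a\neq\#}A_a$. By losslessness, each entry of $(A')^n$ is at most the number of traces $\tau$ of length $n$, so $\sum_n(A'/\lambda)^n$ converges. Let $r$ be a positive vector with $(A'+A_\#)r=\lambda r$. Then
\[
\sum_\tau Q(\tau)B_\tau r=(\mathrm{Id}-A'/\lambda)^{-1}A_\#r/\lambda=r.
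\]
Again by losslessness, all products $B_{\tau_1}\cdots B_{\tau_k}$, $k\geq0$, are $0$--$1$ matrices. Among their finitely many rows choose $f$ maximizing $fr$. Then $fr>0$ and $fB_\tau r\leq fr$ for all $\tau$, while $\sum_\tau Q(\tau)fB_\tau r=fr$. So equality holds for every $\tau$, and we take $g=A_\#r/(fr)$.
\end{IEEEproof}

We need two known facts. First, there is $\beta>0$ such that for every large even $n$, some $3$-regular graph on $[n]$ has at least $\beta n$ edges leaving each set of $n/2$ vertices~\cite{Bol}. Second, Stanley's formula for acyclic orientations~\cite{Sta}, combined with Whitney's expansion of the chromatic polynomial~\cite{Whi}, states that for a graph on $[n]$ with edge set $F$,
\begin{equation}
\label{eq:whitney}
\ao(F)=\sum_{F'\subseteq F}(-1)^{n+\abs{F'}+c(F')},
\end{equation}
where $c(F')$ is the number of components of $([n],F')$.

\begin{theorem}
\label{th:exact}
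There is a constant $c>0$ such that $2^{cq}\leq N(q,0)\leq2^{q-1}$ for all large $q$.
\end{theorem}
\begin{IEEEproof}
The upper bound, which is essentially that of~\cite{AK}, follows from~\eqref{eq:crit} and Lemma~\ref{lem:encoder}.

For the lower bound, fix a power of four $h\geq32^{2/\beta}$, and a Hadamard matrix $M$ of order $h$ whose entries sum to zero. To obtain one, take a tensor power of the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere, and negate half of its rows. Let $n$ be the largest even integer with $nh^3<q$, and let $\Gamma$ be a $3$-regular graph on $[n]$ as above.

We name $nh^3$ of the letters $(i,u)$, where $i\in[n]$ and $u$ assigns a value $u_e\in[h]$ to each of the three edges $e$ of $\Gamma$ at $i$. For $i<j$, join $(i,u)$ to $(j,u')$ if $e=ij$ is an edge of $\Gamma$ and $M(u_e,u'_e)=-1$. Join one further letter, $\#$, to all others. This defines $G$. Consider an encoder for it with $s$ states and gap zero.

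For $\bu=(u^1,\dots,u^n)$, the letters $(i,u^i)$ induce a subgraph $F(\bu)$ of $\Gamma$. If $\bu$ is uniformly random, so is $F(\bu)$. Multiply~\eqref{eq:whitney} by $(-1)^{\abs F}$ and average. Only the term $F'=\Gamma$ survives, so
\begin{equation}
\label{eq:top}
\abs*{\E\bigl[(-1)^{\abs{F(\bu)}}\ao(F(\bu))\bigr]}=2^{-3n/2}.
\end{equation}

By Lemma~\ref{lem:row}, $\ao(F(\bu))=\sum_{\bx}fA_{\bx}g$, where $\bx$ ranges over the orderings of these $n$ letters. Split each product in the middle, according to the set $Y\subseteq[n]$ of indices used in the first half and the state $\sigma$ reached. This gives
\[
\ao(F(\bu))=\sum_{Y,\sigma}f_{Y,\sigma}\bigl((u^i)_{i\in Y}\bigr)\,g_{Y,\sigma}\bigl((u^i)_{i\notin Y}\bigr),
\]
with at most $2^ns$ terms and non-negative factors. Since $\ao(F(\bu))\leq2^{3n/2}$, we have $\max f_{Y,\sigma}\cdot\max g_{Y,\sigma}\leq2^{3n/2}$.

Take one term, and fix all coordinates of $\bu$ except those of the $k\geq\beta n$ edges leaving $Y$. Up to sign, $(-1)^{\abs{F(\bu)}}$ is then a tensor product of $k$ copies of $M$ or its transpose. This matrix has order $h^k$ and operator norm $h^{k/2}$. So the term contributes at most $2^{3n/2}h^{-\beta n/2}$ to~\eqref{eq:top}. It follows that $s\geq(h^{\beta/2}/16)^n\geq2^n$, and $n=\Theta(q)$.
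\end{IEEEproof}

\section{Approaching the Capacity}
\label{sec:gap}

We now allow a gap $0<\delta\leq1$. After proving the upper bound, we develop a tool that applies to all encoders with few states, and use it on two kinds of random pairs graphs.

\subsection{Truncated trees}

Define $y_0\eqdef0$ and $y_{k+1}\eqdef e^{y_k-1+\delta}$, and let $D(q,\delta)$ be the least $D$ with $y_D\geq q$.

\begin{lemma}
\label{lem:D}
We have $D(q,\delta)\leq\log^*q+O(\delta^{-1/2})$ and $D(q,1)=\log^*q+1$.
\end{lemma}
\begin{IEEEproof}
For $u\geq-1$ we have $e^u-1-u\geq u^2/3$ and $e^u\geq1/3$, so $y_{k+1}-y_k\geq((y_k-1)^2+\delta)/3$. Thus $j\sqrt\delta\leq\abs{y_k-1}<(j+1)\sqrt\delta$ holds for at most $2+6\delta^{-1/2}/(j^2+1)$ values of $k$. Summing over $0\leq j\leq3\delta^{-1/2}$ shows that the sequence exceeds $4$ after $O(\delta^{-1/2})$ steps. From then on $y_{k+1}/2\geq e^{y_k/2}$, so $\log^*q$ further steps suffice. For $\delta=1$ we have $y_1=1$ and $y_{k+1}=e^{y_k}$.
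\end{IEEEproof}

\begin{theorem}
\label{th:upper}
For all $q\geq2$ and $0<\delta\leq1$,
\[
N(q,\delta)\leq q^{D(q,\delta)}\leq q^{\log^*q+O(\delta^{-1/2})}.
\]
\end{theorem}
\begin{IEEEproof}
Let $D=D(q,\delta)$, and evaluate all $r_v^{(k)}$ at $z=e^\delta/\lambda\geq1/q$. By Lemma~\ref{lem:encoder}, it suffices to rule out that $r_v^{(k)}<1$ for all nodes $v$ and all $k\leq D$. Assume that this holds.

Choose positive $\phi_0,\dots,\phi_D$ with $\phi_k=\phi_{k-1}/y_k$ and $\sum_{k<D}\phi_k=1$. Then
\[
\sum_{k<D}\phi_k\ln y_{k+1}=\sum_{k<D}\phi_k(y_k-1+\delta)=\delta-\phi_{D-1}.
\]
For each node define
\[
\bar r_v\eqdef e^{-\delta}\prod_{k<D}\bigl(r_v^{(k+1)}\bigr)^{\phi_k},\qquad \sigma_v\eqdef\sum_{k<D}\phi_kr_v^{(k)}\in[1/q,1).
\]
We have $\phi_Dr_v^{(D)}\leq\phi_{D-1}/q\leq\phi_{D-1}\sigma_v$. By the inequality of arithmetic and geometric means,
\[
(1+\phi_{D-1})\sigma_v\geq\sum_{k<D}\phi_{k+1}r_v^{(k+1)}=\sum_{k<D}\phi_k\frac{r_v^{(k+1)}}{y_{k+1}}\geq e^{\phi_{D-1}}\,\bar r_v.
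\]
Hence $\bar r_v\leq\sigma_v<1$. By~\eqref{eq:rec} and the same inequality,
\[
\bar r_v=\frac1\lambda\prod_{i}\prod_{k<D}\bigl(1-r_{v_i}^{(k)}\bigr)^{-\phi_k}\geq\frac1\lambda\prod_i(1-\sigma_{v_i})^{-1}\geq\frac1\lambda\prod_i(1-\bar r_{v_i})^{-1}.
\]
Induction on $\abs U$ now gives $r_v(1/\lambda)\leq\bar r_v<1$ for every $v=(U,a)$, contradicting~\eqref{eq:crit}.
\end{IEEEproof}

The same sequence provides the lower bounds on capacity that we will need.

\begin{lemma}
\label{lem:caplow}
Let $D=D(q,\delta)$ and $0<\Delta\leq q$. Suppose that a family of induced paths of $G$ contains a one-vertex path, and that every member with fewer than $D$ vertices can be extended to another member, by appending a vertex, in at least $\Delta$ ways. Then $\lambda\geq\Delta e^{1-\delta}$.
\end{lemma}
\begin{IEEEproof}
An induced path $a_0a_1\cdots$ is the sequence of letters on a descending path from the node $(\Sigma,a_0)$. Indeed, the set at depth $j$ omits only $a_0,\dots,a_{j-1}$ and some of their neighbors, so it contains $a_{j+1}$. Let $z=e^{\delta-1}/\Delta$. By~\eqref{eq:rec}, $(1-r)^{-1}\geq e^r$, and induction on $k$, the node $v$ reached by a member with $D-k$ vertices satisfies $\Delta r_v^{(k)}(z)\geq y_{k+1}$. For $k=D-1$ this gives $r_v^{(k)}(z)\geq1$, so $\lambda\geq1/z$ by Lemma~\ref{lem:encoder}.
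\end{IEEEproof}

\subsection{The pairs known to an encoder}

From now on $q$ is large, all asymptotic notation is uniform in the other parameters, and
\[
m\eqdef\lfloor(\ln q)^{1/4}\rfloor.
\]
Note that $(\ln q)^{O(m^2)}=q^{o(1)}$. For $\bx\in\Sigma^m$, let $G_{\bx}$ be the graph on $[m]$ that joins $i$ and $k$ when $x_i$ and $x_k$ are adjacent in $G$. The restriction of $\bx$ to a set of positions $A$ is written $\bx|_A$.

\begin{definition}
A symmetric function $\psi:\Sigma^2\to[-1,1]$ is \emph{balanced} if
\[
\abs[\Big]{\sum_{a\in\Sigma}\prod_{i\in[n]}\psi(a,b_i)}\leq q^{0.6}
\]
whenever $n\leq2m^2$ and some letter appears exactly once among $b_1,\dots,b_n$.
\end{definition}

Suppose $G$ is drawn by joining distinct $a,b$ independently with probability $p(a,b)$, where $p:\Sigma^2\to[0,1/2]$ is symmetric. Let
\begin{equation}
\label{eq:psi}
\psi(a,b)\eqdef\begin{cases}1&\text{if $a,b$ are adjacent,}\\-p(a,b)/(1-p(a,b))&\text{otherwise.}\end{cases}
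\end{equation}
Then $\psi$ is balanced with probability $1-o(1)$. Indeed, the terms with $a\notin\set{b_1,\dots,b_n}$ are independent and have mean zero. By Hoeffding's inequality, each of the $q^{O(m^2)}$ conditions fails with probability at most $2\exp(-q^{0.2}/8)$.

A random walk $\Pi$ of length $m$ in an encoder has states $S_0,\dots,S_m$, transitions $T_1,\dots,T_m$, and word $X=X_1\cdots X_m$. We use losslessness through the following lemma, in which $h_2$ is the binary entropy function in nats.

\begin{lemma}
\label{lem:stat}
Let $\Pi$ be any random walk of length $m$ in an encoder with $s$ states. If the laws of $S_0$ and $S_m$ have total variation distance at most $\eta\leq1/2$, then
\[
H(\Pi\mid S_0)\leq H([X])+h_2(\eta)+2\eta\ln s.
\]
\end{lemma}
\begin{IEEEproof}
Couple $S_m$ with a state $S'$ distributed as $S_0$, so that $\Pr[S'\neq S_m]\leq\eta$. Let $Y$ be $(S_m,S')$ if the two differ, and a blank symbol otherwise. Then $H(Y)\leq h_2(\eta)+2\eta\ln s$. Draw a second walk from the law of $\Pi$ conditioned on starting at $S'$, and continue in this way until there are $n$ walks. Each walk, together with its $Y$, is distributed as $(\Pi,Y)$, and the joint entropy of the walks is at least $nH(\Pi\mid S_0)$.

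The $n$ traces, the $n$ values of $Y$, and the very first and very last states determine all the walks. This is because, between two jumps, the walks form a single walk whose endpoints and trace are known. So $nH(\Pi\mid S_0)\leq nH([X])+nH(Y)+2\ln s$. Divide by $n$ and let $n\to\infty$.
\end{IEEEproof}

For the rest of this subsection, fix a balanced $\psi$ and an encoder satisfying
\begin{equation}
\label{eq:standing}
s\leq q^w\ \text{ for an integer $1\leq w\leq m$},\qquad \rho\geq q/\ln q.
\end{equation}
Let $\mu$ be the law of the maxentropic walk of length $m$. Probabilities refer to $\mu$ unless stated otherwise. For $A\subseteq[m]$, write $\mu_j^A(\sigma,x)\eqdef\Pr[S_j=\sigma,\,X|_A=x]$.

We now define the past positions $A_j$ that the state $S_j$ remembers, and the future positions $B_j$ that it anticipates. Let $A_0=B_m=\emptyset$. For increasing $j$, let $A_j$ be the subset $A$ of $A_{j-1}\cup\set j$ that maximizes
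\[
q^{0.8\abs A}\mu_j^A(S_j,X|_A),
\]
with ties broken by a fixed order. For decreasing $j$, let $B_j$ be the subset of $B_{j+1}\cup\set{j+1}$ that maximizes the same expression. Let $\Lambda$ be the random list of all these sets. A pair of positions $i<k$ is \emph{known} if
\[
i\in A_j\ \text{ or }\ k\in B_j\qquad\text{for every $j\in[i,k-1]$.}
\]
The known pairs form a random graph $K$ on $[m]$, which is determined by $\Lambda$.

\begin{lemma}
\label{lem:labels}
The following hold.
\begin{enumerate}
\item Fix values of $A_0,\dots,A_j$, the last of which is $A$, and let $\mathcal F$ be the event that they occur. For all $U\subseteq[j]\setminus A$ and all $\sigma,x,u$,
\[
\Pr[\mathcal F,\,S_j=\sigma,\,X|_A=x,\,X|_U=u]\leq q^{-0.8\abs U}\mu_j^A(\sigma,x).
\]
The symmetric statement holds for $B_j,\dots,B_m$ and subsets of $[j+1,m]\setminus B_j$.
\item $\Pr[\pw(K)>18w]=o(m^{-2})$.
\end{enumerate}
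\end{lemma}
\begin{IEEEproof}
We prove the first claim by induction on $j$, the case $j=0$ being trivial. Let $A'$ be the given value of $A_{j-1}$, and split $U$ into $U_1=U\cap(A'\cup\set j)$ and $U_0=U\setminus U_1$. Drop the requirement $A_j=A$, and sum over the values of $(S_{j-1},X|_{A'},T_j)$ that are consistent with $\sigma$, $x$ and $u|_{U_1}$. Given $S_{j-1}$, the transition $T_j$ is independent of the earlier ones. So the induction hypothesis bounds the left-hand side by
\[
q^{-0.8\abs{U_0}}\,\mu_j^{A\cup U_1}\bigl(\sigma,(x,u|_{U_1})\bigr).
\]
If the left-hand side is non-zero, then $A$ was preferred to $A\cup U_1$ at these values. The second factor is then at most $q^{-0.8\abs{U_1}}\mu_j^A(\sigma,x)$, as required. The reversed walk is also Markov, which gives the symmetric statement.

For the second claim, compare $A_j$ with $\emptyset$. If $A_j=A$, then $\mu_j^A(S_j,X|_A)\geq q^{-0.8\abs A}\mu_j^\emptyset(S_j)$. For each state this leaves at most $q^{0.8\abs A}$ values for $X|_A$, and likewise for $B_j$. So if some $A_j$ or $B_j$ has size at least $5w+5$, then $X$ lies in a fixed set $\mathcal B$ with
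\[
\abs{\mathcal B}\leq2(m+1)2^m\,s\,q^{m-w-1}\leq q^{m-1/2}.
\]
Lemma~\ref{lem:stat} with $\eta=0$ gives $H(X)\geq m\ln\rho\geq m\ln q-m\ln\ln q$. On the other hand, $H(X)\leq\ln2+m\ln q-\frac12\Pr[X\in\mathcal B]\ln q$. Hence $\Pr[X\in\mathcal B]=O(m\ln\ln q/\ln q)=o(m^{-2})$.

When $X\notin\mathcal B$, the bags $V_j\eqdef A_{j-1}\cup\set j\cup B_j$, $j\in[m]$, have size at most $10w+9\leq18w+1$. It remains to check that they form a path decomposition of $K$. Each position occupies an interval of bags, by construction. Let $i<k$ be a known pair. If $i\in A_{k-1}$, then both lie in $V_k$. Otherwise let $j\in[i,k-1]$ be least with $i\notin A_j$. Then $i\in V_j$ and $k\in B_j\subseteq V_j$.
\end{IEEEproof}

Next we show that the walk is almost uncorrelated with the pairs that are not known. Call a random variable $f$ with values in $[-1,1]$ a \emph{test} if, on each event that fixes $\Lambda$, it agrees with a function of one transition, or of the two letters of one known pair. The high-moment estimate below is of a kind used for two-source extractors, as in~\cite{Raz}.

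\begin{lemma}
\label{lem:corr}
Fix a value of $\Lambda$, with indicator $\mathbf 1_\Lambda$, and a non-empty set $F$ of pairs that are not known for this value. For every test $f$,
\[
\abs[\Big]{\E\Bigl[\mathbf 1_\Lambda\,f\prod_{ik\in F}\psi(X_i,X_k)\Bigr]}\leq2q^{-0.1}.
\]
\end{lemma}
\begin{IEEEproof}
There is an index $j$, with prescribed values $A$ of $A_j$ and $B$ of $B_j$, such that the set $F'$ of pairs of $F$ that join $[j]\setminus A$ to $[j+1,m]\setminus B$ is non-empty. Let $U$ and $V$ be the sets of left and right endpoints of $F'$.

Condition on $(S_j,X|_A,X|_B)$. The past $T_1,\dots,T_j$ and the future $T_{j+1},\dots,T_m$ are then independent. Every factor other than those of $F'$ now splits into a function of the past and a function of the future, for two reasons. First, a pair that crosses the cut, and is known or lies in $F\setminus F'$, has an endpoint in $A\cup B$. Second, $\mathbf 1_\Lambda$ checks that each maximization, applied to the prescribed preceding set, returns the prescribed set. The checks of $A_1,\dots,A_j$ involve only the past, and those of $A_{j+1},\dots,A_m$ involve only the future and $X|_A$. The checks of the sets $B_i$ are symmetric.

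The conditional expectation therefore equals
\[
\Xi\eqdef\sum_{u\in\Sigma^U}\sum_{v\in\Sigma^V}\alpha(u)\beta(v)\prod_{ik\in F'}\psi(u_i,v_k),
\]
with $\sum\abs\alpha\leq1$ and $\sum\abs\beta\leq1$. Let $n=\abs U$. By Lemma~\ref{lem:labels}, $\abs{\alpha(u)}\leq q^{-0.8n}$, and prescribing $d$ coordinates of $v$ leaves $\abs\beta$-mass at most $q^{-0.8d}$. H\"older's inequality gives
\begin{align}
\abs\Xi^{2n}&\leq q^{-0.8n}\sum_u\Bigl(\sum_v\beta(v)\prod_{ik\in F'}\psi(u_i,v_k)\Bigr)^{2n}\nonumber\\
&\leq q^{-0.8n}\sum_{v^1,\dots,v^{2n}}\ \prod_{t}\abs{\beta(v^t)}\ \prod_{i\in U}\abs[\Big]{\sum_{a\in\Sigma}\prod_t\prod_{k:\,ik\in F'}\psi(a,v_k^t)}.\label{eq:holder}
\end{align}
Call $v^t$ \emph{fresh} if its letters are distinct and appear in no other $v^{t'}$. If some vector is fresh, each of the $n$ innermost sums is at most $q^{0.6}$ in absolute value, since $\psi$ is balanced. Such tuples contribute at most $q^{-0.2n}$ to~\eqref{eq:holder}.

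Suppose no vector is fresh. Join two indices $t,t'$ when their vectors share a letter, and order each component so that every index but the first is joined to an earlier one. Then at least $n$ of the vectors contain a repeated letter or share a letter with an earlier vector. Given the earlier vectors, such a choice has $\abs\beta$-mass at most $m^2q^{-0.6}+2m^3q^{-0.8}\leq2m^2q^{-0.6}$. There are at most $(2n)!\,4^n\leq(4m)^{2n}$ ways to choose the order and these $n$ indices. So these tuples have total mass at most $(32m^4q^{-0.6})^n\leq q^{-0.4n}$. Bounding each innermost sum by $q$, they also contribute at most $q^{-0.2n}$. Thus $\abs\Xi\leq2q^{-0.1}$.
\end{IEEEproof}

We can now reweight the walk on the pairs that are not known. For $\theta\geq0$, let
\[
\omega_\theta\eqdef1+(\theta-1)\psi.
\]
For the function~\eqref{eq:psi}, $\omega_\theta$ equals $\theta$ on edges and $(1-\theta p)/(1-p)$ elsewhere. It is the likelihood ratio that changes an edge probability from $p$ to $\theta p$.

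\begin{lemma}
\label{lem:tilt}
Under~\eqref{eq:standing}, there is a number $\kappa$ with the following property. For every $\theta\in[0,\ln q]$ with $\omega_\theta\geq0$, there is a law $\nu$ on walks of length $m$ under which
\[
\Omega\eqdef\prod_{i<k,\ ik\notin K}\omega_\theta(X_i,X_k)
\]
is almost surely positive, and
\[
\Pr\nolimits_\nu[\pw(K)>18w]\leq m^{-2},\qquad\abs[\big]{\E_\nu\abs{K\cap G_X}-\kappa}\leq\frac1m,\qquad H_\nu([X])+\E_\nu\ln\Omega\geq m\ln\rho-1.
\]
\end{lemma}
\begin{IEEEproof}
For each value of $\Lambda$, expand $\Omega$ as a sum over sets $F$ of pairs that are not known. There are $2^{O(m^2)}$ choices of $\Lambda$ and $F$, and the coefficients $(\theta-1)^{\abs F}$ are at most $(\ln q)^{m^2}$ in absolute value. By Lemma~\ref{lem:corr}, $\abs{\E_\mu[\Omega f]-\E_\mu f}\leq q^{-0.1+o(1)}$ for every test $f$, including $f=1$. Let $\nu\eqdef\Omega\mu/\E_\mu\Omega$. Then
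\begin{equation}
\label{eq:close}
\abs{\E_\nu f-\E_\mu f}\leq\eta\eqdef q^{-1/11}\qquad\text{for every test $f$.}
\end{equation}
The indicator of $\pw(K)>18w$ is a test, and so is the indicator of $ik\in K\cap G_X$ for each pair $ik$. The first two claims follow, with $\kappa\eqdef\E_\mu\abs{K\cap G_X}$.

For the third, let $J_j\eqdef-\ln\mu(T_j\mid S_{j-1})\geq0$, so that $\E_\mu J_j=\ln\rho$. By losslessness, at most $qs$ transitions leave a state, and so $\Pr_\mu[J_j>t]\leq qse^{-t}$. Truncating $J_j$ at $2\ln(qs)$ therefore lowers its $\mu$-mean by at most $1/q$. Applying~\eqref{eq:close} to the truncation gives
\[
\sum_{j\in[m]}\E_\nu J_j\geq m\bigl(\ln\rho-1/q-2\eta\ln(qs)\bigr)=m\ln\rho-o(1).
\]
By the chain rule for relative entropy,
\[
H_\nu(\Pi\mid S_0)\geq\sum_j\E_\nu J_j-\E_\nu\ln\frac{\nu(\Pi)}{\mu(\Pi)}\geq m\ln\rho-\E_\nu\ln\Omega-o(1).
\]
Finally, $\mu$ is stationary, so by~\eqref{eq:close} the laws of $S_0$ and $S_m$ under $\nu$ have total variation distance at most $\eta$. Since $\eta\ln s=o(1)$, Lemma~\ref{lem:stat} gives $H_\nu(\Pi\mid S_0)\leq H_\nu([X])+o(1)$.
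\end{IEEEproof}

\subsection{Uniform random pairs graphs}

Let $\mathbb G(n,p)$ be the random graph on $[n]$ with edge probability $p$. We need a bound on its expected number of acyclic orientations. A correction term of order $p^{2/3}$ is known from the analysis of random acyclic digraphs~\cite{DPRRW}. We give a short proof of the uniform bound that we use.

\begin{lemma}
\label{lem:dag}
For $0<p<1$,
\[
\frac1{m!}\,\E\ao(\mathbb G(m,p))\leq m^2e^{1/p}\,(ep)^m\,e^{-mp^{2/3}/16}.
\]
\end{lemma}
\begin{IEEEproof}
Repeatedly removing all sources of an acyclic orientation gives an ordered partition of $[m]$, which determines the orientation. Each part is an independent set, and every vertex outside the first part has a neighbor in the preceding part. Summing over the sizes $k_1,\dots,k_d\geq1$ of the parts, the left-hand side is at most
\[
\sum\frac1{k_1!}\prod_{i<d}\frac{(pk_i)^{k_{i+1}}}{k_{i+1}!}\prod_{i\leq d}e^{-p\binom{k_i}2}
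=(ep)^m\sum\frac{p^{-k_1}}{k_1!}\,e^{-k_d}\prod_{i<d}P(k_i,k_{i+1})\prod_{i\leq d}e^{-p\binom{k_i}2},
\]
where $P(k,l)\eqdef e^{-k}k^l/l!$. Treating $k\leq p^{-1/3}$ and $k>p^{-1/3}$ separately shows that $p\binom k2\geq\frac{kp^{2/3}}{16}-\frac1{16k}$ for all $k\geq1$. Also, $e^{1/(16k_d)-k_d}\leq\sqrt{k_d}$. So the last sum is at most
\[
e^{-mp^{2/3}/16}\sum\frac{p^{-k_1}}{k_1!}\sqrt{k_d}\prod_{i<d}e^{1/(16k_i)}P(k_i,k_{i+1}).
\]
Taylor's theorem gives $\sqrt{1+u}\leq1+\frac u2-\frac{u^2}8+\frac{u^3}{16}$ for $u\geq-1$. The second and third central moments of the Poisson distribution $P(k,\cdot)$ both equal $k$, and hence
\[
\sum_lP(k,l)\sqrt l\leq\sqrt k\Bigl(1-\frac1{8k}+\frac1{16k^2}\Bigr)\leq\sqrt k\,e^{-1/(16k)}.
\]
For each $d\leq m$ and $k_1\leq m$, we sum freely over $k_d,\dots,k_2$, in this order. What remains is at most $m\sum_{k_1\leq m}\sqrt{k_1}\,p^{-k_1}/k_1!\leq m^2e^{1/p}$.
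\end{IEEEproof}

The idea of the next proof is to compare two edge densities whose geometric mean is the true one. The contribution of the known edges cancels between them. The loss $p^{2/3}/16$ at the higher density remains, and the encoder knows too few non-edges to make up for it.

\begin{theorem}
\label{th:sqrt}
There is a constant $c>0$ such that the following holds for all large $q$ and all integers $1\leq w\leq(\ln q)^{1/60}$. There is a sequence of coloring channels over $[q]$ for which every encoder with at most $q^w$ states has gap at least $c/w^2$.
\end{theorem}
\begin{IEEEproof}
Let
\[
p\eqdef m^{-1/4},\qquad p_+\eqdef(1216w)^{-3},\qquad p_-\eqdef p^2/p_+.
\]
Since $w=O(m^{1/15})$, we have $p=o(p_+)$ and $m^{-1/2}\leq p_-\leq p$. Draw $G$ from $\mathbb G(q,p)$, and define $\psi$ by~\eqref{eq:psi}.

We begin with the capacity. Let $D=D(q,p^{2/3})$, which is $O(p^{-1/3})$ by Lemma~\ref{lem:D}. By the Chernoff bound and a union bound over at most $q^D$ paths, with probability $1-o(1)$ every induced path with fewer than $D$ vertices has at least $qp(1-p)^D$ induced extensions. Lemma~\ref{lem:caplow} then gives
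\begin{equation}
\label{eq:lamrandom}
\ln\lambda\geq\ln(eqp)-O(p^{2/3}).
\end{equation}

For $p'\in\set{p_-,p_+}$, let $\theta=p'/p$ and $g(\bx)\eqdef\prod_{i<k}\omega_\theta(x_i,x_k)$. This weight depends only on $[\bx]$. Let $Z$ be its sum over all traces of length $m$. The traces with $m$ distinct letters contribute $\binom qm\E\ao(\mathbb G(m,p'))$ to $\E Z$. The others contribute at most $m^2q^{m-1}(\ln q)^{m^2}\leq(qp')^m$. By Lemma~\ref{lem:dag} and Markov's inequality, with probability at least $3/4$,
\begin{equation}
\label{eq:Zrandom}
Z\leq8m^2e^{1/p'}(eqp')^me^{-m(p')^{2/3}/16}.
\end{equation}
Fix $G$ such that $\psi$ is balanced, \eqref{eq:lamrandom} holds, and~\eqref{eq:Zrandom} holds for both values of $p'$.

Consider an encoder with at most $q^w$ states. If $\rho<q/\ln q$, its gap exceeds $1$ by~\eqref{eq:lamrandom}. Otherwise Lemma~\ref{lem:tilt} and~\eqref{eq:gibbs} give
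\[
m\ln\rho\leq1+\ln Z-\E_\nu\sum_{ik\in K}\ln\omega_\theta(X_i,X_k).
\]
Each term of the sum equals $\ln\theta$ if $ik\in G_X$, and is at least $\ln(1-p')\geq-2p'$ otherwise. Moreover, $\E_\nu\abs K\leq18wm+1\leq19wm$. Therefore
\[
\ln\rho\leq\ln(eqp')-\frac\kappa m\ln\frac{p'}p-\frac{(p')^{2/3}}{16}+38wp'+O(m^{-1/2}).
\]
For both values of $p'$ we have $38wp'\leq(p')^{2/3}/32$. Average the two inequalities. Since $p_-p_+=p^2$, the terms with $\kappa$ cancel, and
\[
\ln\rho\leq\ln(eqp)-\frac{p_+^{2/3}}{64}+O(m^{-1/2}).
\]
By~\eqref{eq:lamrandom}, the gap is at least $p_+^{2/3}/64-O(p^{2/3})\geq p_+^{2/3}/100$, which is a constant multiple of $w^{-2}$.
\end{IEEEproof}

\subsection{Layered pairs graphs}

It remains to show that the term $\log^*q$ is necessary. We use a pairs graph arranged in levels, in which a letter has far more neighbors on the next level than on the previous one. Its capacity comes from deep trees with many branches, and such trees have large pathwidth.

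Let $L\eqdef\log^*q$, $R\eqdef\lceil\ln\ln q\rceil$, and $n_0\eqdef\lfloor q/(2R^L)\rfloor$. Partition $\Sigma$ into levels $0,\dots,L$. Level $\ell<L$ has $n_\ell\eqdef n_0R^\ell$ letters, and level $L$ has the remaining $n_L\geq n_0R^L$. Let $p_\ell\eqdef n_0/n_\ell$. Then
\[
p_0=1,\qquad p_{\ell+1}\leq p_\ell/R,\qquad 1/p_L\leq q/n_0=(\ln q)^{o(1)}.
\]

\begin{definition}
A \emph{layered graph} is a graph $F$ together with a level $\ell(v)\in[0,L]$ for each vertex, such that every edge joins consecutive levels. The level $\ell(e)$ of an edge is the larger of the levels of its endpoints. The \emph{weight} of $F$ is
\[
\wt(F)\eqdef\prod_ep_{\ell(e)}\Big/\prod_vp_{\ell(v)}.
\]
\end{definition}

\begin{lemma}
\label{lem:layered}
Let $q$ be large, and let $W\leq L/3$ be a non-negative integer. Summing over the layered graphs on $[m]$ of pathwidth at most $W$,
\[
\frac1{m!}\sum_F2^{\abs F}\wt(F)\leq e^{(1-2L)m}.
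\]
\end{lemma}
\begin{IEEEproof}
We use exponential generating functions evaluated at $\zeta\eqdef e^{3L}$, so a structure on $[k]$ is counted with the factor $\zeta^k/k!$. Let $C$ be the generating function of the connected layered graphs of pathwidth at most $W$, weighted by $\wt$. We show that $C\leq m$. This suffices, since the exponential formula then gives $\frac1{m!}\sum_F\wt(F)\leq\zeta^{-m}e^m$, and $2^{\abs F}\leq2^{Wm}\leq e^{Lm}$.

We first count trees. Let $t_h$ be the generating function of the rooted trees of depth at most $L$ and pathwidth less than $h$, so $t_0=0$. Given a tree counted by $t_{h+1}$, take a path decomposition with non-empty bags of size at most $h+1$. Choose a vertex in the first bag and a vertex in the last. Their paths to the root form a rooted subtree with $c\leq2L+1$ vertices, which meets every bag. The rest consists of trees counted by $t_h$, each attached to one of these $c$ vertices. There are $c^{c-1}\leq e^cc!$ rooted trees on $[c]$, so
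\[
t_{h+1}\leq\sum_{c=1}^{2L+1}(e\zeta e^{t_h})^c\leq\exp\bigl(3L(4L+t_h)\bigr).
\]
For $u\geq6L$ we have $3L(4L+u)\leq u^2\leq e^u$. Hence $t\eqdef t_{W+1}$ satisfies $\log^*t\leq2W+2+\log^*(6L)\leq L-5$. Since $\log^*(\ln\ln R)\geq L-4$, we conclude that $t\leq\ln\ln R$.

Now let $F$ be a graph counted by $C$. Call a vertex a \emph{source} if it has no neighbor on the preceding level, and let $\sigma$ be the number of sources. Every other vertex selects one edge to the preceding level. The selected edges form a forest rooted at the sources. Let $x$ be the number of unselected edges. We claim that
\begin{equation}
\label{eq:weight}
\wt(F)\leq R^{-x}/p_L.
\end{equation}
To see this, take a spanning tree of $F$ rooted at a source, and pair each of its edges $e$ with the endpoint $v$ that is farther from the root. The ratio $p_{\ell(e)}/p_{\ell(v)}$ is at most $1$, and it is at most $1/R$ when $v$ is one of the other $\sigma-1$ sources. Each of the $x-\sigma+1$ edges outside the spanning tree contributes a factor of at most $1/R$, and the root contributes at most $1/p_L$. This proves~\eqref{eq:weight}.

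Define the \emph{core} of $F$ to consist of the sources, the endpoints of the unselected edges, and their ancestors in the forest. Let $c$ be its size. If $x=0$, then $c=1$. Otherwise, by connectivity, every tree of the forest contains such an endpoint, so $c\leq2x(L+1)$. In both cases $x\geq(c-1)/(2L+2)$. The graph $F$ is obtained from the layered graph induced on its core by growing, from each core vertex, a tree counted by $t$. The levels in these trees are determined by those of their roots.

There are at most $c!\,\gamma^c$ layered graphs on $[c]$ of pathwidth at most $W$, where $\gamma\eqdef(L+1)4^{W+1}$. Indeed, order the vertices by their first appearance in a path decomposition. For each vertex in turn, record its level, which of the at most $W+1$ previously present vertices are still present, and which of those are its neighbors. Combining this with~\eqref{eq:weight},
\[
C\leq\frac1{p_L}\sum_{c\geq1}(\gamma t)^cR^{-(c-1)/(2L+2)}.
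\]
Since $\ln(\gamma t)\leq O(L)+\ln\ln\ln R=o((\ln R)/L)$, the ratio of this geometric series is at most $1/2$. Thus $C\leq2\gamma t/p_L=(\ln q)^{o(1)}\leq m$.
\end{IEEEproof}

\begin{theorem}
\label{th:star}
For all large $q$ there is a sequence of coloring channels over $[q]$ for which every encoder with at most $q^{(\log^*q)/60}$ states has gap at least $\log^*q$.
\end{theorem}
\begin{IEEEproof}
Let $w\eqdef\lfloor L/54\rfloor\geq L/60$ and $W\eqdef18w\leq L/3$. Draw $G$ by taking $p(a,b)=p_\ell$ when $a,b$ lie on levels $\ell-1$ and $\ell$, and $p(a,b)=0$ when their levels are not consecutive. With probability $1-o(1)$, the function~\eqref{eq:psi} is balanced, and every letter outside level $L$ has at least $n_0/2$ neighbors on the next level. Paths that start on level $0$ and advance one level at each step are induced. So Lemmas~\ref{lem:D} and~\ref{lem:caplow}, with $\delta=1$, give $\lambda\geq n_0/2$.

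Define a weight on traces of length $m$ by
\[
g(\bx)\eqdef\prod_{i<k,\ ik\notin G_{\bx}}\frac1{1-p(x_i,x_k)}\times\begin{cases}1&\text{if $\pw(G_{\bx})\leq W$,}\\e^{-m^2}&\text{otherwise,}\end{cases}
\]
and let $Z$ be its sum over all such traces. Those with a repeated letter or with $\pw(G_{\bx})>W$ contribute at most
\[
2^{m^2/2}\bigl(m^2q^{m-1}+q^me^{-m^2}\bigr)\leq(q/\ln q)^m\leq(n_0e^{1-2L})^m.
\]
For the others, fix a layered graph $F$ on $[m]$ of pathwidth at most $W$. At most $\prod_vn_{\ell(v)}$ words with distinct letters have the levels prescribed by $F$. For each of them, the expectation of $g(\bx)$ times the indicator of $G_{\bx}=F$ is $\prod_ep_{\ell(e)}$. The product of these two numbers is $n_0^m\wt(F)$. The $m!$ orderings of a set of letters that induces $F$ form at most $2^{\abs F}$ traces. By Lemma~\ref{lem:layered}, it follows that $\E Z\leq2(n_0e^{1-2L})^m$. Fix $G$ with the properties above and with $Z\leq4(n_0e^{1-2L})^m$.

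Consider an encoder with at most $q^w$ states and $\rho\geq q/\ln q$, and apply Lemma~\ref{lem:tilt} with $\theta=0$. The function $\omega_0$ vanishes on edges, and equals $1/(1-p(a,b))\geq1$ elsewhere. Since $\Omega>0$, we have $G_X\subseteq K$ almost surely under $\nu$. Hence $\Pr_\nu[\pw(G_X)>W]\leq m^{-2}$, and $\E_\nu\ln g(X)\geq\E_\nu\ln\Omega-1$. By~\eqref{eq:gibbs}, $m\ln\rho\leq\ln Z+2$, and so
\[
\ln\rho\leq\ln n_0+1-2L+o(1).
\]
This bound also holds when $\rho<q/\ln q$. The gap is therefore at least $2L-1-\ln2-o(1)\geq L$.
\end{IEEEproof}

\begin{corollary}
\label{cor:main}
There are constants $c_1,c_2>0$ such that, for all large $q$ and all $(\ln q)^{-1/30}\leq\delta\leq1$,
\[
q^{c_1(\delta^{-1/2}+\log^*q)}\leq N(q,\delta)\leq q^{c_2\delta^{-1/2}+\log^*q}.
\]
\end{corollary}
\begin{IEEEproof}
The upper bound is Theorem~\ref{th:upper}. Theorem~\ref{th:star} gives $\log_qN(q,\delta)>(\log^*q)/60$. Let $c\leq1$ be the constant of Theorem~\ref{th:sqrt}, and let $w=\lfloor\sqrt{c/(2\delta)}\rfloor\leq(\ln q)^{1/60}$. If $w\geq1$, then $c/w^2>\delta$, so $\log_qN(q,\delta)>w$, and we average the two bounds. If $w=0$, then $\delta^{-1/2}=O(1)$ and the first bound suffices.
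\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

We have determined, up to constants in the exponent, how many states are needed in the worst case to attain the capacity of a sequence of coloring channels, or to come within a fixed gap of it. Table~\ref{tab:summary} collects the bounds. They limit the possible answers to the request in~\cite{YS} for simple capacity-achieving codes. Tree encoders work for all channels, and no other family of lossless graphs can improve their worst-case exponent by more than a constant factor in these ranges.

\begin{table}[h]
\caption{Bounds on the worst-case number of states $N(q,\delta)$, for large $q$}
\label{tab:summary}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\hline\hline
Gap in nats & Lower bound & Upper bound & Location\\
\hline
$\delta=0$ & $2^{cq}$ & $2^{q-1}$ & Theorem~\ref{th:exact}, see also~\cite{AK}\\
$(\ln q)^{-1/30}\leq\delta\leq1$ & $q^{c_1(\delta^{-1/2}+\log^*q)}$ & $q^{c_2\delta^{-1/2}+\log^*q}$ & Corollary~\ref{cor:main}\\
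$1\leq\delta<\log^*q$ & $q^{(\log^*q)/60}$ & $q^{\log^*q+1}$ & Theorems~\ref{th:upper} and~\ref{th:star}\\
\hline\hline
\end{tabular}
\end{table}

Three problems are left open. First, we have not determined $N(q,\delta)$ for $0<\delta<(\ln q)^{-1/30}$. Our lower bounds also require very large $q$, and say nothing about an alphabet of $20$ amino acids.

Second, our hard instances use many channels of size two. It would be useful to know which parameter of a given pairs graph governs the number of states, and what happens when the number of channels is small.

Finally, our proofs rely on zero-error decoding and on a lossless graph. They do not cover codes with a small probability of error, or descriptions in which one codeword is generated by many walks.

\end{document}
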